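# Optimal Smoothing Measures for Matrices Using Free Fisher Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing makes any classifier certifiably robust, with a guarantee that depends on the noise. For $n\times n$ matrix inputs, Dvijotham et al. (2020) proposed drawing the singular values of the noise from a vector distribution and its singular vectors uniformly. We determine what such noise certifies. On its own, it loses a factor of order at least $\sqrt n$ in radius against Gaussian noise of the same size. After adding a Gaussian term of vanishing size, it becomes asymptotically equivalent to Gaussian noise whose precision is set by the *free Fisher information* of its singular values. We prove that no additive noise with the same singular value distribution does better. This identifies an asymptotically optimal smoothing measure for every Schatten-norm budget. Gaussian noise is optimal only for the Frobenius budget. For the spectral budget, the optimal singular values are uniform, as in the original proposal, and the radius is $2\sqrt3/\pi$ times the Gaussian one. The same results give the optimal leading constant for the spectral error of differentially private additive noise.

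## 1 Introduction

A smoothed classifier returns the most likely label of a base classifier at $x+Z$, where $Z$ is random noise. Its robustness can be certified from label probabilities alone (Lecuyer et al., 2019; Cohen et al., 2019). Larger noise gives larger certificates but destroys more of the input, so one wants the best noise of a given size. For matrices, size can be measured in several ways. The spectral norm, for instance, controls the damage to each singular value of the input.

Dvijotham et al. (2020) extended certification to arbitrary smoothing measures, including densities proportional to $e^{-\|z\|}$. For the nuclear and spectral norms, their Table 5 gives the sampler

$$Z_0=U\operatorname{diag}(s)V^T, \tag{1}$$

where $U,V$ are independent uniform (Haar) orthogonal matrices. For the nuclear norm, the $s_i$ are independent Laplace variables. For the spectral norm, they are independent uniform variables on $[-1,1]$ multiplied by a common $\Gamma(n+1,1)$ radius.

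This sampler does not produce the density $e^{-\|z\|}$, because it omits the Jacobian $\prod_{i<j}|s_i^2-s_j^2|$ of the singular value decomposition. It does define a simple family of measures in which the spectrum can be chosen freely. We ask what these measures certify and which spectrum is best.

**Contributions**

1. We show that Eq. 1, at unit size, certifies a Frobenius radius of only $O(1/n)$.
2. We show that adding Gaussian entries of standard deviation $(\log n)/n$ raises the radius to order $1/\sqrt n$, although neither term alone certifies more than $O((\log n)/n)$. We find the exact limiting certificate.
3. We prove a matching bound for all additive noise, with no assumption of invariance, independence or smoothness.
4. We obtain optimal noise for each Schatten budget. For the spectral budget, it is the normalized sampler of Dvijotham et al. plus the small Gaussian term.

## 2 Black-box verification for matrix inputs

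We work in $\mathbb R^{n\times n}$ with $\langle A,B\rangle=\operatorname{Tr}A^TB$. The smoothing measure at $x$ is the law of $x+Z$. Limits are taken as $n\to\infty$, and $\Psi$ is the standard normal CDF.

Perturbations are measured in a norm $\|\cdot\|$ that depends only on singular values. We put $c_n=\max_{\delta\ne0}\|\delta\|_F/\|\delta\|$. Thus $c_n=1$ for the nuclear and Frobenius norms, and $c_n=\sqrt n$ for the spectral norm $\|\cdot\|_{op}$.

**Definition 2.1** (Growth function and certified radius). For $\alpha\in[0,1]$ and $\theta\in(\frac12,1)$, let

$$\mathcal G(\alpha,\delta)=\sup\{\mathrm E\,\psi(Z+\delta):\ 0\le\psi\le1,\ \mathrm E\,\psi(Z)\le\alpha\},$$

$$R(\theta)=\sup\{\epsilon:\ \mathcal G(1-\theta,\delta)\le\tfrac12\text{ whenever }\|\delta\|\le\epsilon\}.$$

This is the largest radius valid for every binary base classifier, possibly randomized, whose top label has probability at least $\theta$. For independent $\mathcal N(0,\sigma^2)$ entries, $\mathcal G(\alpha,\delta)=\Psi(\Psi^{-1}(\alpha)+\|\delta\|_F/\sigma)$. The growth function also determines the hockey-stick divergences used by Dvijotham et al.:

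$$D_{\mathrm{HS},\beta}(Z+\delta\,\|\,Z)=\sup_\alpha\,(\mathcal G(\alpha,\delta)-\beta\alpha)-[1-\beta]_+. \tag{2}$$

**Definition 2.2** (Spectral law and size). The *spectral law* $\lambda_X$ of a matrix $X$ is the law of $\pm s_i(X)$, where the singular value and the sign are chosen uniformly. For $1\le p\le\infty$, let $|X|_p$ be the $L^p$ norm of this random variable. A sequence of noises *meets the $p$-budget* if $\mathbb P[|Z|_p>1+\eta]\to0$ for every $\eta>0$.

So $|X|_1$ is the nuclear norm divided by $n$, and $|X|_\infty=\|X\|_{op}$.

**Definition 2.3** (Free Fisher information; Voiculescu, 1993; 1998). For a probability density $\rho$ on $\mathbb R$, let

$$I(\rho)=\frac{4\pi^2}{3}\int\rho(x)^3\,dx.$$

For a probability measure without a density, let $I=\infty$.

## 3 Our smoothing procedure

**Algorithm 1** Sampling noise with a prescribed spectrum

> **Inputs:** an even density $\rho$ and a parameter $t>0$, for example $t=(\log n)^2/n$.
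>
> 1. Draw $s_1,\dots,s_n\sim\rho$ and Haar orthogonal $U,V$, all independently.
> 2. Draw an independent matrix $G$ with independent $\mathcal N(0,1)$ entries.
> 3. Return $Z_t=U\operatorname{diag}(s)V^T+\sqrt{t/n}\,G$.

The Gaussian term has spectral norm about $2\sqrt t$, so it uses none of the budget when $t\to0$.

**Theorem 1** (Limiting certificate). Let $\rho$ be an even density with compact support and bounded variation. Suppose $t\to0$ and $nt/\log n\to\infty$. Then, for every $r_0>0$, the noise $Z_t$ satisfies

$$\sup_{\alpha\in[0,1],\ \|\delta\|_F\le r_0/\sqrt n}\Big|\mathcal G(\alpha,\delta)-\Psi\Big(\Psi^{-1}(\alpha)+\sqrt{nI(\rho)}\,\|\delta\|_F\Big)\Big|\longrightarrow0.$$

In particular, $c_n\sqrt n\,R(\theta)\to\Psi^{-1}(\theta)/\sqrt{I(\rho)}$.

By Eq. 2, the hockey-stick divergences approach those of Gaussian noise with variance $1/(nI(\rho))$.

The proof is in Appendix A.2. Its starting point is that $Z_0$ already has, up to $O(n\log n)$, the largest entropy its spectral law allows. Adding Gaussian noise can therefore raise the entropy substantially only by changing that law. This bounds the Fisher information of $Z_t$.

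## 4 Theoretical analysis of smoothing measures

### 4.1 The Gaussian term is necessary

**Theorem 2** (Independent singular values alone). Let $\rho$ be a bounded even density and let $\theta\in(\frac12,1)$. There is a constant $L$ such that, for all large $n$, some set $S$ satisfies

$$\mathbb P[Z_0\in S]\ge\theta,\qquad \mathbb P[Z_0+LA/n\in S]\le1-\theta$$

for both $A=e_1e_1^T$ and $A=\mathrm{Id}/\sqrt n$. Hence $c_nR(\theta)\le L/n$ for nuclear, Frobenius and spectral perturbations. The same holds if $Z_0$ is multiplied by an independent scalar that tends to $1$ in probability.

Independent singular values nearly collide, and a small perturbation pushes them apart. Appendix A.3 takes $S$ to be the event of a near collision.

For the two samplers in Table 5 of Dvijotham et al., the smoothed prediction can thus be changed by perturbations of nuclear norm $O(1/n)$ and spectral norm $O(1/\sqrt n)$, respectively. Their Lemma 8 and Table 4 give the radius $-\log(2-2\theta)$. That radius is valid for the density $e^{-\|z\|}$, but not for these samplers.

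### 4.2 Optimality among all additive noise

**Theorem 3** (Converse). Let $\mathcal K$ be a weakly compact set of symmetric probability measures on $\mathbb R$, and let $0<M<\inf_{\mathcal K}\sqrt I$. Let $Z$ be any sequence of random matrices for which the bounded-Lipschitz distance from $\lambda_Z$ to $\mathcal K$ tends to zero in probability. Given $\|A_n\|_F=1$ and $r_n\to r\ge0$, there are orthogonal matrices $U_n,V_n$ such that

$$\liminf\mathcal G\big(\alpha,\ r_nU_nA_nV_n^T/\sqrt n\big)\ge\Psi(\Psi^{-1}(\alpha)+rM)\qquad\text{for all }\alpha\in(0,1).$$

The proof is in Appendix A.4. Theorems 1 and 3 reduce the design of noise in $n^2$ dimensions to minimizing $\int\rho^3$ on the line. For $p<\infty$, define

$$\rho_p(x)\propto\sqrt{\Big[1-\tfrac{2}{3p+2}|x|^p\Big]_+},\qquad 
\Lambda_p=\frac{\pi p}{\mathrm B(1/p,\,3/2)}\sqrt{\frac p{3p+2}}\Big(\frac2{3p+2}\Big)^{1/p},$$

where $\mathrm B$ is the beta function. Let $\rho_\infty$ be uniform on $[-1,1]$, and let $\Lambda_\infty=\pi/\sqrt3$.

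**Corollary 4** (Optimal noise). Let $1\le p\le\infty$. Every sequence of noises meeting the $p$-budget satisfies

$$\limsup c_n\sqrt n\,R(\theta)\le\Psi^{-1}(\theta)/\Lambda_p.$$

Algorithm 1 with $\rho=\rho_p$ and $t$ as in Theorem 1 meets the budget and attains this value, simultaneously for all $\theta$ and all the perturbation norms of Section 2. Isotropic Gaussian noise attains it only for $p=2$.

**Corollary 5** (Private release of a matrix). Fix $\varepsilon\ge0$ and $\tau\in(0,1)$. Call $Z$ *private* if adding it is $(\varepsilon,\tau)$-differentially private for all changes of Frobenius norm at most $1$. Let $\sigma_*$ be the least standard deviation for which isotropic Gaussian noise is private.

The infimum of the constants $b$ for which some sequence of private noises satisfies $\mathbb P[\|Z\|_{op}\le b\sigma_*\sqrt n]\to1$ is $\pi/\sqrt3\approx1.814$. The infimum is the same if only rank-one changes are protected.

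The Gaussian mechanism has constant $2$. Both corollaries are proved in Appendix A.5.

## 5 Connections with prior work

Table 1 compares the measures at equal size. Appendix A.5 derives its entries.

| Smoothing measure | Nuclear budget | Spectral budget |
|---|---|---|
| Samplers of Dvijotham et al. (2020) | $0$ | $0$ |
| Density $e^{-\Vert z\Vert}$ (Hardt & Talwar, 2010) | at most $1$ | $0$ |
| Gaussian (Cohen et al., 2019) | $3\pi/8\approx1.178$ | $1/2$ |
| Algorithm 1 (optimal) | $5\sqrt5/(3\pi)\approx1.186$ | $\sqrt3/\pi\approx0.551$ |

Table 1: Asymptotic value of $c_n\sqrt nR(\theta)/\Psi^{-1}(\theta)$ for nuclear, Frobenius or spectral perturbations.

**Yang et al. (2020)** optimize the shape of the level sets of the noise, with their volumes fixed, as $\theta\to\frac12$. They also prove dimension-dependent limits on the radius. Corollary 4 gives the exact constant for every $\theta$ under a norm budget. We borrow their growth function, and the last step of Theorem 1 uses their differential method.

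**Dong et al. (2021)** prove a central limit theorem for a class of log-concave mechanisms. They combine it with the Cramér–Rao bound to explain the optimality of Gaussian noise under squared Euclidean error. This is the closest precedent for Theorem 3 and corresponds to $p=2$. Our converse needs no regularity and uses nonlinear functions of the spectrum.

**Alghamdi et al. (2023)** design scalar privacy noise by minimizing classical Fisher information. For matrices, Dwork et al. (2014) show that Gaussian noise has nearly optimal rates for private principal component analysis. Corollary 5 concerns the leading constant, for square matrices without symmetry.

**Maillard et al. (2022) and Pourkamali et al. (2024)** connect $\int\rho^3$ to the denoising error of rotationally invariant matrices at a fixed signal-to-noise ratio. The link between classical and free Fisher information is thus known. We need it when the Gaussian term vanishes almost as fast as $t=1/n$. Using entropy to show that a short Gaussian flow equilibrates a spectrum follows the spirit of Erdős et al. (2011).

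## 6 Conclusion

The best certificate available to matrix noise with a given spectral law is governed by that law's free Fisher information. Independent singular values attain it once a vanishing Gaussian term is added. Our results are asymptotic and concern additive noise on square matrices. Explicit error bounds at finite $n$, which deployment would require, are not given here.

## References

W. Alghamdi, S. Asoodeh, F. Calmon, J. F. Gomez, O. Kosut, and L. Sankar. Schrödinger mechanisms: Optimal differential privacy mechanisms for small sensitivity. *ISIT*, 2023.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

J. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 1984.

J. Dong, W. Su, and L. Zhang. A central limit theorem for differentially private query answering. *NeurIPS*, 2021.

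K. Dvijotham, J. Hayes, B. Balle, J. Z. Kolter, C. Qin, A. György, K. Xiao, S. Gowal, and P. Kohli. A framework for robustness certification of smoothed classifiers using f-divergences. *ICLR*, 2020.

C. Dwork, K. Talwar, A. Thakurta, and L. Zhang. Analyze Gauss: Optimal bounds for privacy-preserving principal component analysis. *STOC*, 2014.

L. Erdős, B. Schlein, and H.-T. Yau. Universality of random matrices and local relaxation flow. *Invent. Math.*, 2011.

M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

Z. Kabluchko, J. Prochno, and C. Thäle. Sanov-type large deviations in Schatten classes. *Ann. Inst. H. Poincaré Probab. Statist.*, 2020.

M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, and S. Jana. Certified robustness to adversarial examples with differential privacy. *IEEE S&P*, 2019.

A. Maillard, F. Krzakala, M. Mézard, and L. Zdeborová. Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising. *J. Stat. Mech.*, 2022.

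E. Meckes. Linear functions on the classical matrix groups. *Trans. AMS*, 2008.

E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.

J. Mingo and R. Speicher. *Free Probability and Random Matrices*. Springer, 2017.

F. Pourkamali, J. Barbier, and N. Macris. Matrix inference in growing rank regimes. *IEEE Trans. Inf. Theory*, 2024.

A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 1959.

D. Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory, I and V. *Comm. Math. Phys.*, 1993; *Invent. Math.*, 1998.

G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, and J. Li. Randomized smoothing of all shapes and sizes. *ICML*, 2020.

## A Appendix

### A.1 Background on functions of singular values

Constants $C$ do not depend on $n$. By the inequalities of Weyl and Mirsky, the ordered singular values of $X$ and $X'$ differ by at most $\|X-X'\|_{op}$ in $\ell_\infty$ and by at most $\|X-X'\|_F$ in $\ell_2$ (Bhatia, 1997).

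A *test function* is $f(x)=\int_0^\infty a(\omega)\sin(\omega x)\,d\omega$ with $a$ real and $\int(1+\omega^2)|a|<\infty$. Every odd, smooth, compactly supported function is one. For $X=U\operatorname{diag}(s)V^T$, put $f(X)=U\operatorname{diag}(f(s))V^T$. Define

$$f[x,y]=\frac{f(x)-f(y)}{x-y},\qquad f[x,x]=f'(x),\qquad Q(\lambda,f)=\iint f[x,y]\,d\lambda(x)\,d\lambda(y).$$

**Lemma 6.** For a test function $f$, the derivative $Df(X)$ is self-adjoint with norm at most $\|f'\|_\infty$, and

$$|\operatorname{tr}Df(X)-n^2Q(\lambda_X,f)|\le n\|f'\|_\infty,\qquad \|f(X+\delta)-f(X)-Df(X)\delta\|_F\le C_f\|\delta\|_F^2.$$

*Proof.* The matrix $f(X)$ is the upper right block of $f$ applied to the symmetric dilation $\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$. In an eigenbasis of a symmetric matrix, the derivative of $f$ multiplies each entry by the divided difference of the corresponding eigenvalues (Bhatia, 1997, Section V.3). So $Df(X)$ has an orthonormal eigenbasis with eigenvalues $f[s_i,s_j]$ for $i\le j$ and $f[s_i,-s_j]$ for $i<j$. Their sum is

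$$n^2Q(\lambda_X,f)+\tfrac12\sum_i\big(f[s_i,s_i]-f[s_i,-s_i]\big).$$

For symmetric $H,B$, Duhamel's formula gives $\|\partial_r^2e^{i\omega(H+rB)}\|_F\le\omega^2\|B\|_F^2$. Integrating against $|a|$ bounds the remainder. □

**Lemma 7.** Let $\|A\|_F=1$ and $\hat A=UAV^T$, with $U,V$ independent and Haar.

(a) For a self-adjoint operator $L$ on $\mathbb R^{n\times n}$, the variable $\langle\hat A,L\hat A\rangle$ has mean $\operatorname{tr}L/n^2$ and variance $O(\|L\|^2/n)$.

(b) Uniformly over $A$ and $\|F\|_{op}\le C$, the $1$-Wasserstein distance between $\sqrt n\langle\hat A,F\rangle$ and $\mathcal N(0,\|F\|_F^2/n)$ tends to zero.

*Proof.* (a) For $n\ge3$, the entries of $U$ are uncorrelated with variance $1/n$ on each component of $O(n)$. This gives the mean on each component of $O(n)^2$. On each such component, a function that is $1$-Lipschitz for the Frobenius metric has variance $O(1/n)$ (Meckes, 2019, Chapter 5). Our function is $O(\|L\|)$-Lipschitz.

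(b) We have $\langle\hat A,F\rangle=\langle U,B\rangle$ with $B=FVA^T$ and $\|B\|_F\le C$. For fixed $B\ne0$, the variable $\sqrt n\langle U,B\rangle/\|B\|_F$ is within total variation distance $2\sqrt3/(n-1)$ of $\mathcal N(0,1)$ (Meckes, 2008). Both laws have second moment one, so their Wasserstein distance also tends to zero. Finally, $\|B\|_F^2=\langle\hat A,\hat AF^TF\rangle$ has mean $\|F\|_F^2/n$ and variance $O(1/n)$ by (a). □

The next lemma is standard in free probability (Voiculescu, 1998; Mingo & Speicher, 2017, Chapter 8). We include the argument because our measures need not have compact support. Put

$$m(z)=\int\frac{d\lambda(x)}{z-x},\qquad m(u+i\kappa)=g_\kappa(u)-i\pi q_\kappa(u)\quad(\kappa>0).$$

Then $q_\kappa=P_\kappa*\lambda$, where $P_\kappa$ is the Cauchy density of scale $\kappa$.

**Lemma 8.** Let $\lambda$ be a symmetric probability measure.

(a) If $\sqrt{I(\lambda)}>M>0$, some test function satisfies $\int f^2d\lambda<1$ and $Q(\lambda,f)>M$.

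(b) If $\lambda$ has a bounded, compactly supported density $\rho$, then $2g_\kappa$ converges in $L^2(\rho)$ to an odd function $\xi$ as $\kappa\to0$. Moreover, $\int\xi^2\rho=I(\rho)$, and $Q(\rho,f)=\int\xi f\rho$ for every test function $f$.

*Proof.* Fubini's theorem and contour integration give $\int m(u+i\kappa)^3du=0$. The imaginary part reads

$$4\int g_\kappa^2q_\kappa=I(q_\kappa). \tag{3}$$

(a) If no such function exists, then $Q(\lambda,f)\le M\|f\|_{L^2(\lambda)}$ for all test functions. Hence $Q(\lambda,f)=\int\xi f\,d\lambda$ for some odd $\xi$ with $\int\xi^2d\lambda\le M^2$. Both sides vanish for even $f$, and the odd part of $x\mapsto1/(z-x)$ is a complex combination of test functions. Therefore

$$m(z)^2=\int\frac{\xi(x)\,d\lambda(x)}{z-x}.$$

Imaginary parts give $2g_\kappa q_\kappa=P_\kappa*(\xi\lambda)$. By Cauchy–Schwarz, $4g_\kappa^2q_\kappa\le P_\kappa*(\xi^2\lambda)$, so Eq. 3 yields $I(q_\kappa)\le M^2$. Since $q_\kappa\to\lambda$ weakly, weak compactness in $L^3$ gives $I(\lambda)\le M^2$, a contradiction.

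(b) By M. Riesz's theorem on the Hilbert transform, $g_\kappa$ converges in $L^3(\mathbb R)$, and $q_\kappa\to\rho$ there. So Eq. 3 passes to the limit. Symmetrization gives

$$2\int fg_\kappa\rho=\iint f[x,y]\frac{(x-y)^2}{(x-y)^2+\kappa^2}\rho(x)\rho(y)\,dx\,dy,$$

which tends to $Q(\rho,f)$. □

### A.2 Proof of Theorem 1

Write $I=I(\rho)$ and $\lambda_v=\lambda_{Z_v}$ for $0\le v\le t$. By the law of large numbers and Weyl's inequality, $\lambda_v\to\rho$ weakly in probability, uniformly in $v\le t$. For $v>0$, let $p_v$ be the density of $Z_v$ and put $J_v=\mathrm E\|\nabla\log p_v(Z_v)\|_F^2$.

**Lemma 9.** $J_t\le n^3(I+o(1))$.

*Proof.* Let $h$ denote differential entropy. De Bruijn's identity gives $\frac d{dv}h(Z_v)=J_v/(2n)$. Adding independent noise cannot raise Fisher information or lower entropy (Stam, 1959). Hence

$$J_t\le\frac{2n}t\big(h(Z_t)-h(Z_0)\big). \tag{4}$$

Set $\eta=1/n$, $\kappa=t^{3/4}\ge\eta$ and $k_a(x)=\log|x+ia|$. The function $W=k_\kappa*\rho$ is even. Its derivative is the test function $g_\kappa$ associated with $\rho$. Since $\rho'$ is a finite signed measure, $g_\kappa=k_\kappa*\rho'$ and $\|g_\kappa'\|_\infty\le C/\kappa$.

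*Step 1: entropy and logarithmic energy.* The law of $Z_v$ is invariant under left and right orthogonal multiplication. List its singular values $s^v$ in random order. The Jacobian formula gives

$$h(Z_v)=a_n+h(s^v)+\mathrm E\sum_{i<j}\log|(s^v_i)^2-(s^v_j)^2|,$$

where $a_n$ depends only on $n$.

At $v=0$, independence gives $h(s^0)=O(n)$, and the expected sum is $n(n-1)\iint k_0(x-y)\,d\rho\,d\rho$. Replacing $k_0$ by $k_\eta$ changes this double integral by at most $\pi\eta\|\rho\|_\infty$.

At $v=t$, bounded second moments give $h(s^t)\le Cn$. Since $k_\eta\ge\max(k_0,\log\eta)$, the sum is at most $n^2\iint k_\eta(x-y)\,d\lambda_t\,d\lambda_t+n\log n$. Thus

$$h(Z_t)-h(Z_0)\le n^2\,\mathrm E\,\mathcal E+O(n\log n),\qquad \mathcal E=\iint k_\eta(x-y)\,(d\lambda_t\,d\lambda_t-d\rho\,d\rho).$$

*Step 2: a linear upper bound.* For $a>0$, Frullani's formula gives $k_a(x)=\int_0^\infty(e^{-\omega}-e^{-a\omega}\cos\omega x)\,d\omega/\omega$. In terms of characteristic functions, which are real here,

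$$\mathcal E=\int_0^\infty e^{-\eta\omega}(\hat\rho^2-\hat\lambda_t^2)\,\frac{d\omega}\omega.$$

For every real $b$ we have $\hat\rho^2-\hat\lambda_t^2\le2b(\hat\rho-\hat\lambda_t)+(\hat\rho-b)^2$. Choosing $b=e^{-(\kappa-\eta)\omega}\hat\rho$ gives

$$\mathcal E\le2\int W\,d(\lambda_t-\rho)+\int_0^\infty\hat\rho^2\min(1,\kappa\omega)^2\,\frac{d\omega}\omega.$$

Bounded variation implies $|\hat\rho|\le\min(1,C/\omega)$. The last integral is therefore $O(\kappa^2\log(1/\kappa))=o(t)$.

The gradient of $X\mapsto n\int W\,d\lambda_X$ is $g_\kappa(X)$, and $\mathrm E\lambda_0=\rho$. The heat equation and Lemma 6 give

$$2\,\mathrm E\int W\,d(\lambda_t-\rho)=\int_0^t\mathrm E\,Q(\lambda_v,g_\kappa)\,dv+O\Big(\frac t{n\kappa}\Big).$$

Since $n\kappa\to\infty$ and $n\log n=o(n^2t)$, we obtain

$$h(Z_t)-h(Z_0)\le n^2\int_0^t\mathrm E\,Q(\lambda_v,g_\kappa)\,dv+o(n^2t). \tag{5}$$

*Step 3: the limit of the integrand.* For $u\in\mathbb R$, put $K_u(x,y)=k_\kappa[x-u,y-u]$, so that $g_\kappa[x,y]=\int K_u(x,y)\,\rho'(du)$. The logarithmic mean of two positive numbers is at least their geometric mean. Hence

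$$|K_u(x,y)|^{4/3}\le w(x)w(y),\qquad w(x)=|x-u+i\kappa|^{-2/3}.$$

Each singular value of $Z_v$ is within $\ell=\sqrt{t/n}\,\|G\|_{op}$ of the corresponding one of $Z_0$. Here $\ell$ is independent of $Z_0$, and $\mathrm E\ell^2=O(t)$. Let $\bar w(x)=\sup_{|x'-x|\le\ell}w(x')$. Then $\bar w\le\kappa^{-2/3}=t^{-1/2}$ and $\int\bar w\rho\le C(1+\ell t^{-1/2})$.

Given $\ell$, the integral $\int\bar w\,d\lambda_0$ is an average of $n$ independent terms. Therefore

$$\mathrm E\iint|K_u|^{4/3}d\lambda_v\,d\lambda_v\le\mathrm E\Big(\int\bar w\,d\lambda_0\Big)^2\le C\,\mathrm E(1+\ell t^{-1/2})^2+\frac1{nt}\le C,$$

uniformly in $u$ and $v\le t$. The same bound holds with $\rho$ in place of $\lambda_v$.

Fix $u$ and any sequence $v=v_n\le t$. The measures $\mathrm E[\lambda_v\otimes\lambda_v]$ converge weakly to $\rho\otimes\rho$. The kernels $K_u$ converge locally uniformly to a continuous function on $\{x\ne u,\ y\ne u\}$, a set of full $\rho\otimes\rho$ measure. The moment bound gives uniform integrability, so

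$$\mathrm E\iint K_u\,d\lambda_v\,d\lambda_v-\iint K_u\,d\rho\,d\rho\to0.$$

This difference is bounded uniformly in $u$, so we may integrate it against $\rho'(du)$. By Lemma 8(b), uniformly in $v\le t$,

$$\mathrm E\,Q(\lambda_v,g_\kappa)=\int\xi g_\kappa\rho+o(1)=I/2+o(1).$$

Eqs. 4 and 5 complete the proof. □

*The score is asymptotically normal.* Let $Y=-\nabla\log p_t(Z_t)$ and fix a test function $f$. Integration by parts gives $\mathrm E\langle Y,f(Z_t)\rangle=\mathrm E\operatorname{tr}Df(Z_t)$. By Lemmas 6, 8(b) and 9,

$$n^{-3}\,\mathrm E\|Y-nf(Z_t)\|_F^2\le I-2Q(\rho,f)+\int f^2\rho+o(1)=\|\xi-f\|_{L^2(\rho)}^2+o(1).$$

The joint law of $(Y,f(Z_t))$ is invariant under simultaneous left and right orthogonal multiplication. Let $\|A\|_F=1$. By Lemma 7(a), the variables $\langle A,Y\rangle/\sqrt n$ and $\sqrt n\langle A,f(Z_t)\rangle$ differ in $L^2$ by at most $\|\xi-f\|_{L^2(\rho)}+o(1)$. By Lemma 7(b), the second variable approaches $\mathcal N(0,\int f^2\rho)$ in Wasserstein distance.

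Test functions approximate $\xi$ in $L^2(\rho)$. Hence $\langle A,Y\rangle/\sqrt n$ is within Wasserstein distance $e_n\to0$ of $\mathcal N(0,I)$, uniformly in $A$.

*From the score to the certificate.* For $0\le\psi\le1$, put $a(r)=\mathrm E\,\psi(Z_t+rA/\sqrt n)$. If $N$ is standard normal and $B\in[0,1]$ has mean $a$, then $\mathrm E[BN]\le\Psi'(\Psi^{-1}(a))$. Coupling the score with $\sqrt I\,N$ therefore gives

$$a'(r)=\mathrm E\big[\psi(Z_t+rA/\sqrt n)\,\langle A,Y\rangle/\sqrt n\big]\le\sqrt I\,\Psi'(\Psi^{-1}(a(r)))+e_n.$$

If $a(0)\le\alpha<\beta\le a(r)$, with $\alpha,\beta\in(0,1)$ fixed, then

$$r\ge\int_\alpha^\beta\frac{du}{\sqrt I\,\Psi'(\Psi^{-1}(u))+e_n}=\frac{\Psi^{-1}(\beta)-\Psi^{-1}(\alpha)}{\sqrt I}-o(1).$$

So, for unit $A_n$ and $r_n\to r$,

$$\limsup\mathcal G(\alpha,r_nA_n/\sqrt n)\le\Psi(\Psi^{-1}(\alpha)+r\sqrt I).$$

Theorem 3 with $\mathcal K=\{\rho\}$, together with the invariance of $Z_t$, gives the matching lower bound. The convergence is uniform in $\alpha$, because the functions are monotone and the limit increases continuously from $0$ to $1$. Passing to subsequences gives uniformity in $\delta$. □

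### A.3 Proof of Theorem 2

Fix a large constant $K$ and put $\gamma=K/n^2$. Let $S$ be the set of matrices having two singular values within $\gamma$ of each other. We may replace $s_i$ by $|s_i|$.

*Before the perturbation.* Let $N$ count the pairs with $|s_i-s_j|\le\gamma$. The density of $s_1-s_2$ is continuous and positive at zero, so $\mathrm EN\ge K/C$ for large $n$. Disjoint pairs are independent, so $\operatorname{Var}N\le\mathrm EN+O(n^3\gamma^2)$. Chebyshev's inequality gives $\mathbb P[Z_0\notin S]\le C/K+o(1)$.

*After the perturbation.* The singular values of $Z_0+LA/n$ are distributed as those of $\operatorname{diag}(s)+B$, where $B=L\hat A/n$ is independent of $s$. In the basis $(e_i,\pm e_i)/\sqrt2$, its dilation is $H=\operatorname{diag}(d)+B'$. The $d_a$ are the numbers $\pm s_i$, and the entries of $B'$ have the form $(\pm B_{ij}\pm B_{ji})/2$.

Put $\ell=n^{-1.6}$ and $w=n^{-1.9}$. With probability $1-o(1)$, the following hold:

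- Every $s_i$ exceeds $2\ell$. This fails with probability $O(n\ell)$.
- No interval of length $2\ell$ contains three of the $s_i$. This fails with probability $O(n^3\ell^2)$.
- Every $|B_{ij}|$ is at most $w$. For both choices of $A$, this holds because the largest entry of a Haar matrix is $O(\sqrt{\log n/n})$ with high probability.

Assume these events and suppose $\operatorname{diag}(s)+B\in S$. Then $H$ has orthonormal eigenvectors $y,y'$ with eigenvalues $z,z'\ge0$ and $|z-z'|\le\gamma$.

The set $\mathcal C=\{a:|d_a-z|\le\ell\}$ has at most two elements, all with $d_a>0$. Also $\sum_{a\notin\mathcal C}|d_a-z|^{-1}=O(\ell^{-1}\log n)$, and the same bound holds with $z'$. The eigenvalue equation gives $|y_a|\le w\|y\|_1/|d_a-z|$. Summing over $a\notin\mathcal C$ and using $\|y_{\mathcal C}\|_1\le\sqrt2$, we obtain

$$\sum_{a\notin\mathcal C}|y_a|=O(n^{-0.3}\log n),$$

and likewise for $y'$. The restrictions $y_{\mathcal C},y'_{\mathcal C}$ are thus orthonormal up to $o(1)$, so $\mathcal C$ consists of two indices $i,j$.

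Let $H_{\mathcal C}$ be the corresponding $2\times2$ block. Since $wn^{-0.3}\log n=o(\gamma)$, the matrix $H_{\mathcal C}-z$ maps $y_{\mathcal C}$ and $y'_{\mathcal C}$ to vectors of length $o(\gamma)$ and at most $\gamma+o(\gamma)$, respectively. Hence $\|H_{\mathcal C}-z\|_{op}\le2\gamma$ for large $n$, which implies

$$|B_{ij}+B_{ji}|\le4\gamma,\qquad|s_i+B_{ii}-s_j-B_{jj}|\le4\gamma.$$

Given $B$, the second inequality has probability $O(\gamma)$. A union bound over pairs gives

$$\mathbb P[Z_0+LA/n\in S]\le CK\,\mathbb P\big[n|\hat A_{12}+\hat A_{21}|\le4K/L\big]+o(1).$$

For the two choices of $A$, the variable $n(\hat A_{12}+\hat A_{21})$ converges in law to $N_1N_2+N_3N_4$ or $N_1+N_2$, with independent standard normal $N_k$. Neither limit has an atom at zero. Choosing $K$ large, and then $L$ large, proves the claim.

All estimates are uniform when $s$ is scaled by a factor in $[\frac12,2]$. Conditioning on the scalar proves the last assertion. □

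### A.4 Proof of Theorem 3

*Step 1: a vector field adapted to the spectrum.* The two inequalities in Lemma 8(a) define weakly open sets of measures. By compactness, there are finitely many test functions $f_j$ whose open sets $O_j$ cover $\mathcal K$. Choose Lipschitz functions $\chi_j\ge0$, vanishing outside $O_j$, with $\sum_j\chi_j\le1$ everywhere and equality on $\mathcal K$. Define

$$F(X)=\sum_j\chi_j(\lambda_X)f_j(X).$$

Then $\|F\|_F\le\sqrt n$ and $\|F\|_{op}\le C$. Mirsky's inequality shows that $X\mapsto\chi_j(\lambda_X)$ is $C/\sqrt n$-Lipschitz, so $F$ is $C$-Lipschitz.

Let $\hat A$ be a Haar rotation of $A_n$, independent of $Z$, and put $\delta=r_n\hat A/\sqrt n$. Write $o_P(1)$ for terms tending to zero in probability. By Lemmas 6 and 7(a),

$$\sqrt n\,\langle\hat A,f_j(Z+\delta)-f_j(Z)\rangle=r\,Q(\lambda_Z,f_j)+o_P(1).$$

The shift changes each weight $\chi_j$ by $O(1/n)$, and $\sqrt n\langle\hat A,f_j(Z)\rangle$ has bounded second moment. Also $\sum_j\chi_j(\lambda_Z)\to1$ in probability. Therefore

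$$\sqrt n\,\langle\hat A,F(Z+\delta)-F(Z)\rangle\ge rM-o_P(1). \tag{6}$$

*Step 2: removing directions of large variance.* The operator $\Gamma=\mathrm E[F(Z)\otimes F(Z)]/n$ has trace at most one. Fix $\eta\in(0,1)$. Let $\Pi$ project onto the eigenvectors of $\Gamma$ with eigenvalue above $\eta$, so that its rank is at most $1/\eta$. Put $\tilde F=F-\Pi F$.

A unit eigenvector $B$ with eigenvalue $b>\eta$ satisfies $B=\mathrm E[\langle B,F(Z)\rangle F(Z)]/(nb)$. Hence $\|B\|_{op}\le C/(\eta\sqrt n)$, and so $\|\tilde F\|_{op}\le C/\eta^2$.

With an independent standard normal $N$, define the statistic

$$T(X)=\sqrt n\,\langle\hat A,\tilde F(X)\rangle+\big(1-\|\tilde F(X)\|_F^2/n\big)^{1/2}N.$$

We have $\mathrm E\|\Pi\hat A\|_F^2\le1/(\eta n^2)$, and $F$ is $C$-Lipschitz. So replacing $F$ by $\tilde F$ changes the left side of Eq. 6 by $o_P(1)$, and the shift changes the coefficient of $N$ by $o(1)$. Thus

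$$T(Z+\delta)-T(Z)\ge rM-o_P(1). \tag{7}$$

*Step 3: normality in a fixed direction.* We use the two-copy argument of Diaconis & Freedman (1984). Let $\varphi(\omega)=\mathrm E[e^{i\omega T(Z)}\mid\hat A]$. Conditioning on $Z$ and applying Lemma 7(b) gives $\mathrm E\varphi(\omega)\to e^{-\omega^2/2}$.

Take an independent copy $(Z',N')$ and put $q=\langle\tilde F(Z),\tilde F(Z')\rangle/n\in[-1,1]$. Lemma 7(b), applied to $\tilde F(Z)-\tilde F(Z')$, gives

$$\mathrm E|\varphi(\omega)|^2=\mathrm E\,e^{-\omega^2(1-q)}+o(1).$$

The number $\mathrm Eq^2$ is the sum of the squares of those eigenvalues of $\Gamma$ that are at most $\eta$. So $\mathrm Eq^2\le\eta$, and

$$\limsup\mathrm E\big|\varphi(\omega)-e^{-\omega^2/2}\big|^2\le\omega^2\sqrt\eta.$$

Together with Eq. 7, this shows that, if $\eta=\eta_n\to0$ slowly enough, the following function of $\hat A$ has mean tending to zero:

$$\int\big|\varphi(\omega)-e^{-\omega^2/2}\big|^2e^{-\omega^2}d\omega+\mathrm E\Big[\min\big(1,[rM-T(Z+\delta)+T(Z)]_+\big)\,\Big|\,\hat A\Big].$$

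For each $n$, fix a value of $\hat A$ at which this function is at most its mean. Along these deterministic directions, $T(Z)\to\mathcal N(0,1)$ in law and Eq. 7 holds.

For $a>-\Psi^{-1}(\alpha)$, set $\psi(X)=\mathbb P_N[T(X)>a]$. Then $\mathrm E\psi(Z)\le\alpha$ for large $n$, and $\liminf\mathrm E\psi(Z+\delta)\ge\Psi(rM-a)$. Letting $a$ decrease to $-\Psi^{-1}(\alpha)$ completes the proof. □

### A.5 Proofs of Corollaries 4 and 5 and the entries of Table 1

*Corollary 4.* The set $\mathcal K_p$ of symmetric laws with $L^p$ norm at most one is weakly compact. If $Z$ meets the $p$-budget, rescaling shows that the distance from $\lambda_Z$ to $\mathcal K_p$ tends to zero in probability.

Let $p<\infty$ and $b=2/(3p+2)$. Under $\rho_p$, the variable $b|x|^p$ has the $\mathrm{Beta}(1/p,3/2)$ law, whose mean is $b$. Hence $\int|x|^p\rho_p=1$. We can write $\rho_p^2=D^2[1-b|x|^p]_+$ with $D=p\,b^{1/p}/(2\mathrm B(1/p,3/2))$. Every density $q\in\mathcal K_p$ then satisfies

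$$\int\rho_p^2\,q\ge D^2(1-b)=\int\rho_p^3.$$

Now $q^3\ge\rho_p^3+3\rho_p^2(q-\rho_p)$, with equality only where $q=\rho_p$. So $\rho_p$ is the unique minimizer of $I$ on $\mathcal K_p$, and $I(\rho_p)=\frac{4\pi^2}3D^2(1-b)=\Lambda_p^2$. For $p=\infty$, Jensen's inequality gives the same conclusion.

Choose $A_n$ with $\|A_n\|_F=1$ and $\|A_n\|=1/c_n$. If $r\Lambda_p>\Psi^{-1}(\theta)$, Theorem 3 gives, for large $n$, a perturbation of norm $r/(c_n\sqrt n)$ with $\mathcal G(1-\theta,\delta)>\frac12$. This proves the upper bound.

The density $\rho_p$ has bounded variation, so Theorem 1 shows that Algorithm 1 attains the bound. It meets the budget by the law of large numbers and Weyl's inequality. Isotropic Gaussian noise has a semicircular spectral law, which can equal $\rho_p$ only for $p=2$. For other $p$, Theorem 3 and uniqueness show that it falls short. □

*Corollary 5.* Privacy means $\sup_\alpha(\mathcal G(\alpha,\delta)-e^\varepsilon\alpha)\le\tau$ for every protected $\delta$. For Gaussian noise, this supremum is continuous and strictly increasing in $\|\delta\|_F/\sigma$.

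If $\sigma>\sigma_*$, Theorem 1 with $\rho=\rho_\infty$ shows that $\Lambda_\infty\sigma\sqrt n\,Z_t$ is private for large $n$. Its spectral norm is $(\Lambda_\infty+o_P(1))\sigma\sqrt n$.

Conversely, suppose $\|Z\|_{op}\le b\sigma_*\sqrt n$ with probability tending to one, where $0<b<\Lambda_\infty$. Apply Theorem 3 to $Z/(b\sigma_*\sqrt n)$ with $A_n$ of rank one, $r=1/(b\sigma_*)$ and $b<M<\Lambda_\infty$. Since $rM>1/\sigma_*$, the noise $Z$ is not private for large $n$. □

*Table 1.* The first row is Theorem 2 and the last is Corollary 4. The Gaussian row follows from $|G/\sqrt n|_1\to8/(3\pi)$ and $|G/\sqrt n|_\infty\to2$.

A sample from the density $e^{-\|z\|}$ is a concentrated radius times a uniform point of the unit ball. Up to scale, its limiting spectral density on $[-1,1]$ is $\pi^{-1}\operatorname{arcsech}|x|$ for the nuclear norm and $\pi^{-1}(1-x^2)^{-1/2}$ for the spectral norm (Kabluchko et al., 2020). The first has mean absolute value $1/\pi$ and $\int\rho^3=3/4$, so $I=1$ at unit size. The second has $I=\infty$. Theorem 3 gives the second row.
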